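\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{tikz}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Any}{Any}

\title{The Approximability of Causal Effect Identification\\ in Uncertain Causal Networks}
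\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether a causal effect is identifiable depends on which edges are absent from the causal graph.
When the edges are uncertain, it is natural to look for the cheapest set of edges whose absence makes the effect identifiable.
Akbari et al.\ introduced this \emph{edge ID problem} and proved it NP-complete, and the best known inapproximability factor for it is logarithmic.
We prove that on graphs with $n$ vertices it is NP-hard to approximate within $n^{1-\eps}$ for every $\eps>0$, even for sparse graphs with unit weights and a single outcome variable.
The exponent is optimal, since we also give a polynomial-time $2(n-1)$-approximation for all instances.
The same lower bound holds for minimum-cost intervention design, and it implies that the probability of the most plausible identification formula is hard to estimate even very roughly.
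The proof shows that hedges can evaluate monotone circuits, and that the minimum weight of a satisfying assignment of a monotone circuit of size $N$ is NP-hard to approximate within $N^{1-\eps}$.
For the latter problem, NP-hardness was known only for factors $N^{o(1)}$.
The reductions are deterministic and do not use the PCP theorem.
\end{abstract}

\section{Introduction}
Much of empirical science asks what would happen under an intervention that cannot be carried out.
Observational data can answer such a question when the effect is \emph{identifiable}, that is, determined by the observed distribution together with the causal graph \cite{pearl}.
If the graph is known, identifiability can be decided in polynomial time, and the only obstruction is a structure called a \emph{hedge} \cite{tian,shpitser,huang}.

The graph, however, is seldom known with certainty.
Akbari, Jamshidi, Mokhtarian, Vowels, Etesami and Kiyavash \cite{source} attach a probability to each edge and ask for the most plausible subgraph in which a given effect is identifiable.
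They reduce two versions of this question to the \emph{edge ID problem}: delete edges of least total weight so that no hedge is left.
Their main theorem states that edge ID is NP-complete.
They obtain it from the \emph{minimum-cost intervention problem} (MCIP), where vertices are removed instead of edges.
Since MCIP contains the hitting set problem \cite{mcip}, they also conclude that edge ID is hard to approximate within a sublogarithmic factor.
To our knowledge, no stronger lower bound is known for either problem.
The available algorithms are heuristics and methods that may take exponential time \cite{source,mcip,elahi}.
In particular, the logarithmic approximation in \cite{mcip} works with an explicit list of hedges, which can be exponentially long.
It has thus remained open whether an efficient algorithm can guarantee, say, a polylogarithmic ratio.

We show that it cannot unless P $=$ NP, and that the correct ratio is nearly linear in the number of variables.
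The source of the hardness is that identification is iterative.
Restricting to a district can destroy ancestral relations, and restricting to ancestors can in turn split a district.
This cascade can evaluate any monotone circuit.
Edge ID therefore contains the \emph{minimum monotone satisfying assignment problem} (MMSA) \cite{abmp,gm}, which asks for a satisfying assignment of least weight for a circuit of AND and OR gates.

Existing lower bounds for MMSA are not strong enough for our purpose.
For circuits of size $N$, Dinur and Safra \cite{ds} proved NP-hardness within $2^{\log^{1-o(1)}N}$, and the PCP of \cite{dhk} improves this to $N^{1/(\log\log N)^{O(1)}}$ (see \cite{hirahara}).
A factor $N^{1/3-\eps}$ is known under a planted dense subgraph conjecture \cite{cnw}; see \cite{cmv,glrz} for recent accounts.
Umans \cite{umans} obtained polynomial NP-hardness for a \emph{semantic} variant, in which the circuit may use negations and is only promised to compute a monotone function.
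That variant does not help here, because hedges cannot simulate negation.
Recently, Hair and Sahai \cite{hs} reached the optimal exponent for the minimum distance of a linear code, where the constraints are linear equations rather than monotone gates.
We prove the bound that we need for MMSA directly.
Our contributions are the following.

\begin{enumerate}[leftmargin=*]
\item For every $\eps\in(0,1/2)$, we show that it is NP-hard to tell whether an edge ID instance on $n$ vertices has optimum at most $n^{\eps}$ or at least $n^{1-\eps}$.
This holds with unit weights, and it also holds when all directed edges are certain.
The same gap holds for MCIP with unit costs, and for MMSA (Theorem~\ref{thm:main}).

\item We deduce a gap of $2^{-n^{\eps}}$ versus $2^{-n^{1-\eps}}$ for both probabilistic problems of \cite{source}.
The gap also applies to the most plausible identification formula, a problem that \cite{source} replaces by a surrogate without settling its complexity (Corollary~\ref{cor:prob}).

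\item We give a polynomial-time $2(n-1)$-approximation for edge ID with arbitrary weights and outcome sets (Proposition~\ref{prp:approx}).
Hence the exponent in the lower bound is the best possible.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
An acyclic directed mixed graph (ADMG) $\G=(V,E)$ has directed edges $u\to v$, which form no directed cycle, and bidirected edges $u\bi v$.
We put $n=|V|$.
We write $\G[H]$ for the subgraph induced by $H\subseteq V$, and $\G-F$ for the graph $(V,E\setminus F)$.
The \emph{districts} of a graph are the connected components of its bidirected part.
For $Y\subseteq V$, let $Q[Y]=P(Y\mid do(V\setminus Y))$, and abbreviate $Q[\{y\}]$ to $Q[y]$.
An \emph{identification formula} is \emph{valid} in $\G$ if it maps $P(V)$ to $Q[Y]$ in every causal model that is compatible with $\G$ and has $P(V)>0$.
The query is \emph{identifiable} in $\G$ if such a formula exists.
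Logarithms are in base two, and $\mathbf 1[\cdot]$ is the truth value of a statement.

\begin{definition}[Hedge]
Let $D$ be a district of $\G[Y]$.
A set $H\supsetneq D$ is a \emph{hedge} for $D$ if the bidirected part of $\G[H]$ is connected and every vertex of $H$ has a directed path to $D$ in $\G[H]$.
\end{definition}

We use two known facts about identification.

\begin{fact}[\cite{huang,shpitser}; in this form \cite{mcip,elahi}]\label{fact:hedge}
$Q[Y]$ is identifiable in $\G$ if and only if no district of $\G[Y]$ has a hedge.
In polynomial time, one can find a hedge or determine that there is none.
\end{fact}

\begin{fact}[{\cite[Section 3]{source}}]\label{fact:mono}
An identification formula that is valid in $\G$ is valid in $\G-F$ for every $F\subseteq E$.
\end{fact}

\begin{definition}[Monotone circuit]\label{def:circuit}
A \emph{monotone circuit} $C$ is a directed acyclic graph whose \emph{nodes} are inputs and gates, with a designated output node $o$.
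Each gate is the AND or the OR of two distinct predecessors.
The size $|C|$ is the number of nodes.
For a set $B$ of nodes, define $\val_B$ in topological order as follows.
Nodes in $B$ have value $1$, inputs outside $B$ have value $0$, and a gate outside $B$ takes the AND or the OR of the values of its predecessors.
\end{definition}

When $B$ consists of inputs, this is the usual evaluation, and we write $C(B)=\val_B(o)$.
In general, $B$ may also force some gates to be true.

\subsection{Problem setup}
We study three minimization problems, and write $\OPT$ for the optimal value of an instance.

\begin{problem}[Edge ID \cite{source}]
Given an ADMG $\G=(V,E)$, weights $w_e\in\mathbb{Q}_{\ge0}\cup\{\infty\}$ and a set $Y\subseteq V$, minimize $w(F)=\sum_{e\in F}w_e$ over all $F\subseteq E$ such that $Q[Y]$ is identifiable in $\G-F$.
\end{problem}

\begin{problem}[MCIP for one district \cite{mcip}]
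Given an ADMG $\G$, nonnegative vertex costs and a set $Y$ such that $\G[Y]$ has one district, find a cheapest set $A\subseteq V\setminus Y$ that meets every hedge for $Y$.
\end{problem}

By \cite[Section 3]{mcip}, this is equivalent to finding a cheapest collection of experiments that identifies $Q[Y]$.

\begin{problem}[MMSA \cite{abmp,gm}]
Given a monotone circuit $C$, find the least size $\opt(C)$ of a set $S$ of inputs with $C(S)=1$.
\end{problem}

We also need a priced form of MMSA.
If each node $v$ has a positive integer price $\pi(v)$, let $\opt(C,\pi)$ be the least total price $\pi(B)$ of a set $B$ of nodes with $\val_B(o)=1$.

Finally, in the probabilistic model of \cite{source}, the true graph is a random subgraph $\hat\G$ of $\G$ that contains each edge $e$ independently with probability $p_e$.
Let $\G'$ range over the graphs $\G-F$ in which $Q[Y]$ is identifiable, and let $\mathcal F$ range over identification formulas.
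Define
\begin{align*}
P_1&=\max_{\G'}\Pr[\hat\G=\G'], &
P_2&=\max_{\G'}\Pr[\hat\G\subseteq\G'],\\
P_3&=\max_{\mathcal F}\Pr[\mathcal F\text{ is valid in }\hat\G], &
P_4&=\Pr\big[Q[Y]\text{ is identifiable in }\hat\G\big].
\end{align*}
The values $P_1$ and $P_2$ are the optima of the two problems of \cite{source}, where $P_2$ serves as a surrogate for $P_3$.
We have
\begin{equation}\label{eq:chain}
P_1\le P_2\le P_3\le P_4.
\end{equation}
The middle inequality is Fact~\ref{fact:mono}, and the other two follow from the definitions.

\section{Reduction from monotone circuits and establishing inapproximability}\label{sec:hard}
This section states the steps of the reduction and then the main theorem.
The proofs appear in Appendix~\ref{apx:proofs}.

\subsection{Hedges evaluate monotone circuits}
Given a monotone circuit $C$ with output $o$, we define an ADMG $\G_C$ with an outcome vertex $y$.
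Every other vertex, and every edge, is \emph{owned} by a node of $C$, as listed below.
\begin{center}
\begin{tabular}{lll}
\toprule
Node $v$ & Vertices owned & Edges owned\\
\midrule
input & $a_v$ & $a_v\bi y$, \ $a_v\to z$\\
$v=v_1\wedge v_2$ & $a_v$ & $a_v\bi y$, \ $a_v\to a_{v_1}$, \ $a_v\to a_{v_2}$\\
$v=v_1\vee v_2$ & $a_v,\ b_v$ & $a_v\bi y$, \ $a_v\to b_v$, \ $b_v\to a_{v_1}$, \ $b_v\bi a_{v_2}$\\
$v=o$, in addition & $z$ & $z\to y$, \ $z\bi a_o$\\
\bottomrule
\end{tabular}
\end{center}
Directed edges lead from gates towards inputs and then through $z$ to $y$, so $\G_C$ is acyclic.
The bidirected edges form a spanning tree.
As $z$ is the only parent of $y$, the query $Q[y]$ is simply $P(y\mid do(z))$.

\begin{lemma}\label{lem:eval}
Let $B$ be a set of nodes of $C$, and let $F_B=\{a_v\bi y: v\in B\}$.
\begin{enumerate}[label=(\roman*)]
\item If $\val_B(o)=1$, then $\G_C-F_B$ has no hedge for $\{y\}$.
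\item If $\val_B(o)=0$, then a hedge for $\{y\}$ remains after deleting all vertices and edges owned by nodes of $B$.
\end{enumerate}
\end{lemma}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,scale=0.9]
\node (ao) at (0,0) {$a_o$};
\node (bo) at (2,0) {$b_o$};
\node (a1) at (4,0) {$a_{v_1}$};
\node (a2) at (4,1.3) {$a_{v_2}$};
\node (z) at (6,0) {$z$};
\node (y) at (8,0) {$y$};
\draw[->] (ao) -- (bo);
\draw[->] (bo) -- (a1);
\draw[->] (a1) -- (z);
\draw[->] (a2) -- (z);
\draw[->] (z) -- (y);
\draw[<->,dashed,blue] (bo) to[bend left=25] (a2);
\draw[<->,dashed,blue] (a2) to[bend left=25] (y);
\draw[<->,dashed,blue] (a1) to[bend right=25] (y);
\draw[<->,dashed,blue] (ao) to[bend right=25] (z);
\draw[<->,dashed,blue] (ao) to[bend right=40] (y);
\end{tikzpicture}
\caption{The ADMG $\G_C$ for the circuit $o=v_1\vee v_2$.}
\label{fig:or}
\end{figure}

\begin{example}
In Figure~\ref{fig:or}, the six vertices form a hedge for $\{y\}$.
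Delete $a_{v_2}\bi y$.
Then $a_{v_2}$ and $b_o$ have no bidirected path to $y$, so they lie in no hedge.
Without $b_o$, the vertex $a_o$ has no directed path to $y$.
Without $a_o$, the vertex $z$ has no bidirected path to $y$.
Every hedge must contain $z$, so none is left.
Deleting $a_{v_1}\bi y$ instead starts a similar cascade.
\end{example}

Prices can be simulated with unit weights, at a cost in size that is linear in the total price.
We consider the following classes of instances, each with $Y=\{y\}$.
\begin{enumerate}[label=(\alph*)]
\item Edge ID with at most $3n$ edges, all of weight $1$.
\item Edge ID with weights in $\{1,\infty\}$, where all directed edges have infinite weight, the bidirected edges form a tree, and $y$ has one parent.
\item MCIP with all costs equal to $1$.
\end{enumerate}

\begin{proposition}\label{prp:embed}
Let $(C,\pi)$ be a priced monotone circuit whose nodes have total price $\Pi$.
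In time polynomial in $\Pi$, one can construct instances of classes (a), (b) and (c) with optima $\opt(C,\pi)$, $\opt(C)$ and $\opt(C,\pi)$, respectively.
Each has between $|C|$ and $10\Pi$ vertices.
\end{proposition}

\subsection{A gap for monotone circuits}
The next result is the main technical step.

\begin{proposition}\label{prp:gap}
There are an integer $\kappa\ge1$ and a deterministic algorithm with the following property.
Given a 3-CNF formula $\varphi$ with $\nu$ variables and no repeated clause, and an integer $s$ with $6\le s\le\nu/2$, it outputs a monotone circuit $C$ with $m$ inputs such that
\[
\nu^{s^2}\le m\le\nu^{s(s+2)}\qquad\text{and}\qquad |C|\le m^{\kappa}.
\]
If $\varphi$ is satisfiable, then $\opt(C)\le\nu^{s+3}$.
Otherwise, $\opt(C)\ge\nu^{s^2}$.
The running time is at most $m^{\kappa}$.
\end{proposition}

The plan follows Umans \cite{umans} (see also \cite{tuz}).
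A string $u$ is encoded by a small set $\Gamma(u)$ of inputs, in such a way that even a much larger set $S$ contains the encodings of only few strings.
The circuit decodes $S$ and evaluates $\varphi$ on each candidate.
The difficulty is to decode without negations.

To do so, we require $S$ to contain the encodings of \emph{all prefixes} of a satisfying assignment.
The list of candidates can then be grown one bit at a time and pruned at each step, as in the search procedures of \cite{gl,km}.
The circuit stores the current list in many hash tables, with each bucket holding the bitwise OR of its entries.
By monotonicity, a collision can turn a correct answer $0$ into $1$, but never the reverse.
At least one table has no collision, so the AND of the answers from all tables is exact.
An AND over perfect hash functions was used by Marx \cite{marx}, and again in \cite{glrz}, to create a gap for parameterized MMSA.
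There it is the inputs that are hashed, and the size is exponential in the weight of the solution.
We hash partial assignments of $\varphi$ instead and rebuild the tables exactly after each step, which keeps the size polynomial.

The gap in Proposition~\ref{prp:gap} is nearly linear in the number of inputs, but not in the size of the circuit.
Composing the circuit with itself, a standard way to amplify gaps for MMSA \cite{abmp,umans}, removes this difference.
We price the gates so that forcing them gives no advantage, while the total price stays close to the number of inputs.

\begin{lemma}\label{lem:compose}
Let $C$ be a monotone circuit with $m$ inputs, and let $t\ge1$ and $1\le g\le m$ be integers.
There is a priced monotone circuit $(C_t,\pi)$ with $m^t$ inputs, each of price $1$, and with total price at most $(1+t|C|)m^t$.
It can be built in time polynomial in this bound, and it satisfies
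\[
\opt(C_t,\pi)\le\opt(C_t)\le\opt(C)^t .
\]
Moreover, if $\opt(C)\ge g$, then $\opt(C_t,\pi)\ge g^t$.
\end{lemma}

\subsection{Main result}
\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1/2)$.
For each of the classes (a), (b) and (c), it is NP-hard under deterministic polynomial-time many-one reductions to distinguish $n$-vertex instances with
\[
\OPT\le n^{\eps}\qquad\text{from those with}\qquad \OPT\ge n^{1-\eps}.
\]
The same holds for MMSA on circuits of size $n$.
Consequently, unless $\mathrm P=\mathrm{NP}$, none of edge ID, MCIP and MMSA has a polynomial-time $n^{1-\eps}$-approximation for any $\eps>0$.
\end{theorem}

A stronger assumption brings the factor closer to $n$.

\begin{corollary}\label{cor:qp}
Fix $\gamma\in(2/3,1)$.
Unless NP is contained in deterministic quasi-polynomial time, none of the problems in Theorem~\ref{thm:main} has a polynomial-time approximation with ratio $n/2^{(\log n)^{\gamma}}$.
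\end{corollary}

The gap is wide enough to control all four quantities in \eqref{eq:chain} at once.

\begin{corollary}\label{cor:prob}
Fix $\eps\in(0,1/2)$.
The following tasks are NP-hard, even when $|Y|=1$ and all edges have the same probability.
\begin{enumerate}[label=(\roman*)]
\item Distinguishing instances in which $P_1,P_2,P_3,P_4$ are all at least $2^{-n^{\eps}}$ from those in which they are all at most $2^{-n^{1-\eps}}$.
\item Distinguishing $P_2\ge0.99$ from $P_2\le2^{-n^{1-\eps}}$.
\end{enumerate}
\end{corollary}

Proposition~\ref{prp:embed} also determines the parameterized complexity of the problem.

\begin{corollary}\label{cor:wp}
Edge ID with unit weights, parameterized by the number of deleted edges, is $\mathrm{W[P]}$-complete.
\end{corollary}

\section{Algorithmic approach}\label{sec:alg}
A hedge may span quadratically many edges, but linearly many suffice to witness it.
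Let $H$ be a hedge for a district $D$.
Choose a bidirected spanning tree of $H$ that contains a spanning tree of $D$.
For each vertex of $H\setminus D$, add the first edge of a shortest directed path from it to $D$ inside $H$.
We call the resulting set of at most $2(n-1)$ edges a \emph{skeleton} of $H$.
Algorithm~\ref{alg:lr} applies the weight-reduction method of Bar-Yehuda and Even \cite{bye} to skeletons, which it generates one at a time.

\begin{algorithm}[h]
\caption{Approximation algorithm for edge ID.}
\label{alg:lr}
\begin{algorithmic}[1]
\State $F\gets\emptyset$, and $\rho_e\gets w_e$ for all $e\in E$
\While{$Q[Y]$ is not identifiable in $\G-F$}
  \State $K\gets$ a skeleton of a hedge in $\G-F$
  \State $\delta\gets\min_{e\in K}\rho_e$
  \If{$\delta=\infty$}
    \State \Return ``no solution of finite weight''
  \EndIf
  \State $\rho_e\gets\rho_e-\delta$ for all $e\in K$
  \State $F\gets F\cup\{e\in K:\rho_e=0\}$
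\EndWhile
\State \Return $F$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prp:approx}
Algorithm~\ref{alg:lr} runs in polynomial time.
On every edge ID instance with $\OPT<\infty$, it returns a feasible set of weight at most $2(n-1)\OPT$.
\end{proposition}

\section{Concluding remarks}
Edge ID can be approximated within $O(n)$ in polynomial time, and within no smaller power of $n$ unless P $=$ NP.
The hardness persists when all edges are equally plausible.
It also persists when there is one treatment, one outcome, and uncertainty only about confounding.
These are worst-case statements, and they do not conflict with the good behavior of the heuristics of \cite{source} on random graphs.
They show that a substantially better guarantee for any efficient method must rest on assumptions about the graph.

Two questions remain.
The first is to locate the threshold between the factor in Corollary~\ref{cor:qp} and $2(n-1)$.
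The second concerns depth.
Our circuits are deep and reuse intermediate values, so we obtain nothing new for monotone formulas or circuits of bounded depth.
For every fixed depth, MMSA has an approximation exponent below one \cite{cmv}.
It would be interesting to know the approximability of edge ID on graphs in which the cascade of Section~\ref{sec:hard} always ends after a bounded number of rounds.

\clearpage
\appendix
\begin{center}\bfseries\Large Appendix\end{center}
Section~\ref{apx:embed} treats the passage from circuits to causal graphs, and Section~\ref{apx:gap} constructs the circuits with a gap.
Section~\ref{apx:main} combines the two to prove Theorem~\ref{thm:main} and its corollaries.
Section~\ref{apx:approx} analyzes Algorithm~\ref{alg:lr}.

\begin{table}[ht]
\centering
\caption{Notation used in the proofs.}
\begin{tabular}{cl}
\toprule
Symbol & Meaning\\
\midrule
$\nu$ & Number of variables of the 3-CNF formula $\varphi$\\
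$U,\ m$ & Inputs of the circuit of Proposition~\ref{prp:gap}, and their number\\
$\Gamma(u)$ & Subset of $U$ that encodes the string $u$\\
$L_i(S)$ & Strings of length $i$ whose nonempty prefixes are all encoded in $S$\\
$\sigma(L)$ & Hash tables that store the list $L$\\
$\pi,\ \Pi$ & Prices of the nodes of a circuit, and their sum\\
\bottomrule
\end{tabular}
\end{table}

\section{Formal proofs}\label{apx:proofs}

\subsection{Reduction from circuits to edge ID and MCIP}\label{apx:embed}
In this subsection, every hedge is a hedge for $\{y\}$.

\begin{proof}[Proof of Lemma~\ref{lem:eval}]
\emph{Part (i).}
Suppose that $H$ is a hedge in $\G_C-F_B$.
We show that $\val_B(o)=0$.
The bidirected edges of $\G_C$ form a tree.
Hence the tree path from any vertex of $H$ to $y$ lies in $H$ and avoids $F_B$.
This gives
\begin{equation}\label{eq:tree}
a_v\in H\Rightarrow v\notin B,\qquad
b_v\in H\Rightarrow a_{v_2}\in H,\qquad
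z\in H\Rightarrow a_o\in H.
\end{equation}
In addition, every vertex of $H\setminus\{y\}$ has a child in $H$.

We prove by induction along $C$ that $a_v\in H$ implies $\val_B(v)=0$.
Let $a_v\in H$, so that $v\notin B$.
If $v$ is an input, its value is $0$.
If $v=v_1\wedge v_2$, then one of the children $a_{v_1},a_{v_2}$ of $a_v$ is in $H$, so one predecessor of $v$ has value $0$.
If $v=v_1\vee v_2$, then the only child $b_v$ of $a_v$ is in $H$.
So is the only child $a_{v_1}$ of $b_v$, and so is $a_{v_2}$ by \eqref{eq:tree}.
Both predecessors of $v$ then have value $0$.
This completes the induction.

Since $H\ne\{y\}$ and $z$ is the only parent of $y$, we have $z\in H$.
Thus $a_o\in H$, and $\val_B(o)=0$.

\emph{Part (ii).}
Call a node \emph{false} if its value under $\val_B$ is $0$.
No false node belongs to $B$.
Let $H$ consist of $y$ and all vertices owned by false nodes.
Since $o$ is false, $z,a_o\in H$.
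We check that $H$ is a hedge, using only edges owned by false nodes.

Each $a_v\in H$ is joined to $y$ by a bidirected edge, and $z$ is joined to $a_o$.
If $b_v\in H$, then $v$ is a false OR gate, so $v_2$ is false and $b_v$ is joined to $a_{v_2}\in H$.
Hence the bidirected part is connected.

For the directed paths, start from $z\to y$ and use induction along $C$.
A false input has the edge $a_v\to z$.
A false AND gate has a false predecessor $v_j$ and the edge $a_v\to a_{v_j}$.
A false OR gate has the path $a_v\to b_v\to a_{v_1}$, and $v_1$ is false.
So every vertex of $H$ has a directed path to $y$ inside $H$.
\end{proof}

The next lemma removes weights.
Its gadgets adapt those by which \cite{source} represents an edge as a vertex.

\begin{lemma}\label{lem:unit}
Consider an edge ID instance $\G=(V,E)$ with $Y=\{y\}$, where $y$ has no children and the weights are positive integers with sum $W$.
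In time polynomial in $|V|+W$, one can construct a unit-weight instance $\G'$ for $Q[y]$ with $|V|+W$ vertices, $3W$ edges, and the same optimum.
\end{lemma}
\begin{proof}
Name the ends of each edge $e$ as $e^-$ and $e^+$ so that $e^-\ne y$, and so that $e$ is $e^-\to e^+$ if it is directed.
Replace $e$ by $w_e$ new vertices, called its \emph{connectors}.
Each connector $c$ receives three edges:
\[
\begin{array}{ll}
c\bi e^-,\quad e^-\to c,\quad c\to e^+ &\text{if $e$ is directed,}\\[2pt]
c\bi e^-,\quad c\to e^-,\quad c\bi e^+ &\text{if $e$ is bidirected.}
\end{array}
\]
Connectors of the first kind subdivide directed edges, and those of the second kind have no parents.
So the resulting graph $\G'$ is acyclic.

Let $F$ be feasible for $\G$.
Let $F'$ consist of the edges between $c$ and $e^+$, for all $e\in F$ and all connectors $c$ of $e$.
Then $|F'|=w(F)$.
Suppose that $H'$ is a hedge in $\G'-F'$, and put $H=H'\cap V$.
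If $H'$ contains a connector $c$ of $e$, then it contains $e^-$, which is either the only bidirected neighbor of $c$ or its only child.
Therefore $H\neq\{y\}$.
In $\G'-F'$, a directed path between vertices of $V$ consists of segments $e^-\to c\to e^+$, where $e$ is a directed edge outside $F$.
A simple bidirected path between vertices of $V$ consists of segments $e^-\bi c\bi e^+$, where $e$ is a bidirected edge outside $F$.
Replacing these segments by the edges $e$ shows that $H$ is a hedge in $\G-F$, a contradiction.
Hence $F'$ is feasible.

Conversely, let $F'$ be feasible for $\G'$.
Let $F$ be the set of edges $e$ such that every connector of $e$ is incident to an edge of $F'$.
Each edge of $\G'$ is incident to exactly one connector, so $w(F)\le|F'|$.
Suppose that $H$ is a hedge in $\G-F$.
For each $e\notin F$ with both ends in $H$, add to $H$ a connector of $e$ that keeps all three of its edges in $\G'-F'$.
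All paths inside $H$ can be rerouted through these connectors.
Each added connector has both a bidirected neighbor and a child in $H$.
We obtain a hedge in $\G'-F'$, a contradiction.
Hence $F$ is feasible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:embed}]
Each node owns between one and three vertices, and at most six edges.
In particular, $\G_C$ has between $|C|$ and $1+3|C|\le4\Pi$ vertices.

\emph{Class (a).}
Give each edge of $\G_C$ the price of its owner as its weight.
The total weight is at most $6\Pi$.
If $\val_B(o)=1$, then $F_B$ is feasible by Lemma~\ref{lem:eval}(i), and $w(F_B)=\pi(B)$.
Conversely, let $F$ be feasible, and let $B$ be the set of owners of its edges.
Then $\pi(B)\le w(F)$, and $\val_B(o)=1$ by Lemma~\ref{lem:eval}(ii).
So the optimum is $\opt(C,\pi)$.
Lemma~\ref{lem:unit} now gives an instance of class (a) with the same optimum and at most $10\Pi$ vertices.

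\emph{Class (b).}
In $\G_C$, give weight $1$ to $a_v\bi y$ for each input $v$, and weight $\infty$ to all other edges.
The sets of finite weight are the sets $F_S$, where $S$ is a set of inputs.
By Lemma~\ref{lem:eval}, $F_S$ is feasible exactly when $C(S)=1$.
So the optimum is $\opt(C)$.

\emph{Class (c).}
Replace each vertex owned by $v$ with $\pi(v)$ copies, and keep one copy of $y$.
Replace each edge by all edges of the same type and direction between copies of its ends.
The new ADMG has at most $1+3\Pi$ vertices.
Mapping copies to their originals takes each of its hedges to a hedge of $\G_C$.
In the other direction, choosing one copy of each vertex of a hedge of $\G_C$ gives a hedge of the new graph.

Suppose that $\val_B(o)=1$, and let $A$ consist of all copies of the vertices $a_v$ with $v\in B$.
Then $|A|=\pi(B)$.
A hedge disjoint from $A$ would map to a hedge of $\G_C$ that avoids these vertices $a_v$.
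That would be a hedge of $\G_C-F_B$, contrary to Lemma~\ref{lem:eval}(i).
So $A$ is feasible.

Conversely, let $A$ be feasible.
Let $B$ be the set of nodes that own a vertex all of whose copies are in $A$.
Then $\pi(B)\le|A|$.
If $\val_B(o)=0$, every vertex of the hedge in Lemma~\ref{lem:eval}(ii) has a copy outside $A$, and these copies form a hedge that $A$ misses.
Hence $\val_B(o)=1$, and the optimum is $\opt(C,\pi)$.
\end{proof}

\subsection{Reduction from 3-SAT to MMSA}\label{apx:gap}
Fix $\varphi$, $\nu$ and $s$ as in Proposition~\ref{prp:gap}.
Put $h=\nu^s$, and use Bertrand's postulate to choose a prime $q$ with $s\nu h\le q\le2s\nu h$.
Since $2s\le\nu$, we have $q\le\nu^{s+2}$.
Set
\[
U=\FF_q^{\,s},\qquad m=|U|=q^s,\qquad g=h^s=\nu^{s^2}.
\]
Then $g\le m\le\nu^{s(s+2)}$.
The circuit has one input $x_\omega$ for each $\omega\in U$.
We identify an assignment with the set $S\subseteq U$ of its true inputs.
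During the construction we allow the constants $0$ and $1$, which we remove at the end.
Large ANDs and ORs stand for trees of binary gates.

\paragraph{The encoding.}
For a string $u\in\{0,1\}^i$ with $1\le i\le\nu$, let $f_u(X)=\sum_{j=1}^iu_jX^{j-1}$.
Distinct strings of the same length give distinct polynomials modulo every prime.
Reading $f_u$ modulo $q$, define
\[
\Gamma(u)=\big\{\big(f_u(\alpha),f_u(\alpha+1),\dots,f_u(\alpha+s-1)\big):\alpha\in\FF_q\big\}\subseteq U.
\]
Thus $1\le|\Gamma(u)|\le q$.
The following bound is a variant of the list-recovery argument for Parvaresh--Vardy and folded Reed--Solomon codes \cite{pv,gr,guv}.
We include its proof.

\begin{lemma}\label{lem:list}
If $S\subseteq U$ has $|S|<g$ and $1\le i\le\nu$, then fewer than $m$ strings $u\in\{0,1\}^i$ satisfy $\Gamma(u)\subseteq S$.
\end{lemma}
\begin{proof}
There are $h^s>|S|$ monomials in $Z_0,\dots,Z_{s-1}$ of degree less than $h$ in each variable.
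So some nonzero linear combination $R$ of them over $\FF_q$ vanishes on $S$.
If $\Gamma(u)\subseteq S$, then
\begin{equation}\label{eq:vanish}
R\big(f_u(X),f_u(X+1),\dots,f_u(X+s-1)\big)
\end{equation}
vanishes on all of $\FF_q$.
Its degree is at most $s(h-1)(\nu-1)<q$, so it is the zero polynomial.

Let $\theta$ be a root of $X^q-X-1$ in the algebraic closure of $\FF_q$.
Then $\theta^{q^j}=\theta+j$ for all $j\ge0$.
In particular, $\theta$ has $q$ distinct conjugates, so it has degree $q$ over $\FF_q$.
Since $f_u$ has coefficients in $\FF_q$, we also have $f_u(\theta+j)=f_u(\theta)^{q^j}$.
Substituting $X=\theta$ in \eqref{eq:vanish} shows that $f_u(\theta)$ is a root of
\[
R^*(Z)=R\big(Z,Z^q,\dots,Z^{q^{s-1}}\big).
\]
As $h\le q$, distinct monomials of $R$ become distinct powers of $Z$, with exponents below $q^s$.
So $R^*$ is nonzero and has fewer than $m$ roots.
Finally, $u\mapsto f_u(\theta)$ is injective on $\{0,1\}^i$, because the polynomials $f_u$ are distinct and have degree less than $q$.
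\end{proof}

\paragraph{Storing a list.}
Choose a prime $\ell$ with $\nu m^2<\ell\le2\nu m^2$.
For $r\in\FF_\ell$, define the hash function $\eta_r(u)=f_u(r)\in\FF_\ell$, where $f_u$ is now read modulo $\ell$.
For $u\in\{0,1\}^i$, let $\langle u\rangle$ be the vector of $2i$ bits
\[
\langle u\rangle_{j,b}=\mathbf 1[u_j=b]\qquad(1\le j\le i,\ b\in\{0,1\}).
\]
For $L\subseteq\{0,1\}^i$, let $\sigma(L)$ be the array of vectors
\[
\sigma(L)_{r,\alpha}=\bigvee_{u\in L:\ \eta_r(u)=\alpha}\langle u\rangle\qquad(r,\alpha\in\FF_\ell).
\]
The OR is taken bitwise, and an empty OR is the zero vector.

A \emph{test} on strings of length $i$ is a pair $T=(\psi,\Delta)$, where $\psi\colon\{0,1\}^i\to\{0,1\}$ and $\Delta$ assigns a subset of $U$ to each string.
Its value is
\[
T(u,S)=\psi(u)\wedge\mathbf 1[\Delta(u)\subseteq S].
\]
A test is specified by Boolean circuits, with negations allowed, that compute $\psi(u)$ and the $m$ bits $\mathbf 1[\omega\notin\Delta(u)]$ from $u$.
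Its \emph{size} is the total size of these circuits.

\begin{lemma}\label{lem:any}
Let $T$ be a test of size $M$ on strings of length $i$, where $1\le i\le\nu$.
In time polynomial in $M$ and $m$, one can construct a monotone circuit $\Any_T$ such that
\[
\Any_T\big(\sigma(L),S\big)=\bigvee_{u\in L}T(u,S)
\]
for every $S\subseteq U$ and every $L\subseteq\{0,1\}^i$ with $|L|\le m$.
\end{lemma}
\begin{proof}
In each circuit that specifies $T$, compute every gate together with its complement by De Morgan's laws, so that negations occur only at the inputs.
This at most doubles the size.
Replace the literals $u_j$ and $\neg u_j$ by independent variables $\lambda_{j,1}$ and $\lambda_{j,0}$.
We obtain monotone circuits $\hat\psi(\lambda)$ and $\hat d_\omega(\lambda)$ with $\hat\psi(\langle u\rangle)=\psi(u)$ and $\hat d_\omega(\langle u\rangle)=\mathbf 1[\omega\notin\Delta(u)]$.
Put
\[
\hat T(\lambda,S)=(\lambda_{1,0}\vee\lambda_{1,1})\wedge\hat\psi(\lambda)\wedge\bigwedge_{\omega\in U}\big(\hat d_\omega(\lambda)\vee x_\omega\big).
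\]
This circuit is monotone, and it satisfies
\begin{equation}\label{eq:hat}
\hat T(\langle u\rangle,S)=T(u,S),\qquad \hat T(0,S)=0.
\end{equation}
Define
\[
\Any_T(\sigma,S)=\bigwedge_{r\in\FF_\ell}\ \bigvee_{\alpha\in\FF_\ell}\hat T(\sigma_{r,\alpha},S).
\]
It uses $\ell^2\le4m^6$ copies of $\hat T$, so it can be built in the stated time.

Suppose that $T(u,S)=1$ for some $u\in L$.
For every $r$, we have $\sigma(L)_{r,\eta_r(u)}\ge\langle u\rangle$ bitwise.
By monotonicity and \eqref{eq:hat}, $\hat T(\sigma(L)_{r,\eta_r(u)},S)=1$.
Hence $\Any_T(\sigma(L),S)=1$.

Suppose instead that $T(u,S)=0$ for all $u\in L$.
Two distinct strings of length $i$ collide under $\eta_r$ for at most $\nu-1$ values of $r$.
Since $\binom m2(\nu-1)<\ell$, some $\eta_r$ is injective on $L$.
For this $r$, each vector $\sigma(L)_{r,\alpha}$ is either zero or equal to $\langle u\rangle$ for some $u\in L$.
By \eqref{eq:hat}, the OR over $\alpha$ is $0$.
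Hence $\Any_T(\sigma(L),S)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:gap}]
For $S\subseteq U$ and $1\le i\le\nu$, let
\[
L_i(S)=\big\{u\in\{0,1\}^i:\ \Gamma(u_1\dots u_j)\subseteq S\text{ for all }1\le j\le i\big\}.
\]
If $|S|<g$, then $|L_i(S)|<m$ for all $i$, by Lemma~\ref{lem:list}.

\emph{Construction.}
We build arrays $\sigma^1,\dots,\sigma^\nu$ of monotone gates with the invariant
\begin{equation}\label{eq:inv}
\text{on every input $S$ with $|S|<g$, the array $\sigma^i$ evaluates to $\sigma(L_i(S))$.}
\end{equation}
For $i=1$, define bit $(1,b)$ of $\sigma^1_{r,\alpha}$ to be $\mathbf 1[\eta_r(b)=\alpha]\wedge\bigwedge_{\omega\in\Gamma(b)}x_\omega$.
This satisfies \eqref{eq:inv}.

Suppose that $\sigma^i$ has been built, where $i<\nu$.
Fix $r,\alpha\in\FF_\ell$, an index $j\le i+1$ and a bit $b$.
For $d\in\{0,1\}$, write $ud$ for the string $u$ followed by $d$, and let $T_d=(\psi_d,\Delta_d)$ be the test given by
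\[
\psi_d(u)=\mathbf 1\big[\eta_r(ud)=\alpha\text{ and }(ud)_j=b\big],\qquad \Delta_d(u)=\Gamma(ud).
\]
A string $ud$ lies in $L_{i+1}(S)$ exactly when $u\in L_i(S)$ and $\Gamma(ud)\subseteq S$.
So bit $(j,b)$ of $\sigma(L_{i+1}(S))_{r,\alpha}$ equals
\[
\bigvee_{d\in\{0,1\}}\ \bigvee_{u\in L_i(S)}T_d(u,S).
\]
Define bit $(j,b)$ of $\sigma^{i+1}_{r,\alpha}$ to be $\Any_{T_0}(\sigma^i,S)\vee\Any_{T_1}(\sigma^i,S)$.
By Lemma~\ref{lem:any}, the invariant holds for $i+1$.
All these subcircuits read the same array $\sigma^i$, which is not duplicated.

Finally, let $T_\varphi$ be the test with $\psi=\varphi$ and $\Delta(u)=\emptyset$, and set
\[
C(S)=\Any_{T_\varphi}(\sigma^\nu,S)\vee\bigwedge_{\omega\in U}x_\omega.
\]
The second term is $0$ when $|S|<g$, because $g\le m$.
By \eqref{eq:inv} and Lemma~\ref{lem:any},
\begin{equation}\label{eq:final}
\text{if }|S|<g,\text{ then }\quad C(S)=1\iff\text{some }u\in L_\nu(S)\text{ satisfies }\varphi.
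\end{equation}
In particular, $C(\emptyset)=0$, while $C(U)=1$.
So $C$ is not constant.
Propagating constants, and bypassing gates whose two predecessors coincide, turns it into a circuit in the sense of Definition~\ref{def:circuit}.

\emph{Correctness.}
Suppose that $u$ satisfies $\varphi$, and let $S=\bigcup_{j=1}^{\nu}\Gamma(u_1\dots u_j)$.
Then $|S|\le\nu q\le\nu^{s+3}<g$ and $u\in L_\nu(S)$.
By \eqref{eq:final}, $C(S)=1$, so $\opt(C)\le\nu^{s+3}$.
If $\varphi$ is unsatisfiable, \eqref{eq:final} shows that $C$ rejects every set of size less than $g$.
So $\opt(C)\ge\nu^{s^2}$.

\emph{Size and time.}
We have $\nu,s,q\le m$ and $\ell\le2m^3$, and $\varphi$ has $O(\nu^3)$ clauses.
Both primes can be found by trial division in time $m^{O(1)}$.
Each bit in the specification of a test is obtained by evaluating $\varphi$, or by evaluating a polynomial of degree less than $\nu$ at no more than $qs$ points modulo $q$ or $\ell$ and comparing the results with given values.
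By the standard simulation of algorithms by circuits, each test has size $m^{O(1)}$ and can be constructed in time $m^{O(1)}$.
The construction uses $O(\nu^2\ell^2)$ tests, and it applies Lemma~\ref{lem:any} once to each.
None of these exponents depends on $s$ or $\varphi$.
Thus the size and the running time are at most $m^\kappa$ for an absolute constant $\kappa$.
\end{proof}

\subsection{Proof of the main result}\label{apx:main}
\begin{proof}[Proof of Lemma~\ref{lem:compose}]
Let $C_0$ be a single input of price $1$.
For $1\le j\le t$, take $m$ disjoint priced copies of $C_{j-1}$ and use their outputs as the inputs of a new copy of $C$.
Give each new gate the price $g^j$, and call the result $C_j$.
Then $C_t$ has $m^t$ inputs.
Since $g\le m$, its total price is at most
\[
m^t+\sum_{j=1}^tm^{t-j}\,|C|\,g^j\le(1+t|C|)\,m^t.
\]
As the inputs have price $1$, we have $\opt(C_t,\pi)\le\opt(C_t)$.
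To satisfy $C_j$, it suffices to satisfy the copies of $C_{j-1}$ indexed by an optimal assignment of $C$.
Hence $\opt(C_j)\le\opt(C)\opt(C_{j-1})$, and $\opt(C_t)\le\opt(C)^t$.

Now assume that $\opt(C)\ge g$.
We show that $\opt(C_j,\pi)\ge g^j$ by induction, the case $j=0$ being clear.
Let $B$ make the output of $C_j$ true.
If $B$ contains a new gate, then $\pi(B)\ge g^j$.
Otherwise, the copies of $C_{j-1}$ whose outputs are true form a satisfying assignment of $C$, so there are at least $g$ of them.
The value of the output of a copy depends only on the part of $B$ inside that copy.
By induction, each of these disjoint parts has price at least $g^{j-1}$.
So again $\pi(B)\ge g^j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varphi$ be a 3-CNF formula, and let $s\ge6$ be an integer.
Remove repeated clauses, and add unused variables if necessary so that $\nu\ge2s$.
Let $C$ and $m$ be given by Proposition~\ref{prp:gap}.
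Apply Lemma~\ref{lem:compose} with
\[
g=\nu^{s^2},\qquad t=(2\kappa+1)s.
\]
For MMSA, output $C_t$ and put $n=|C_t|$.
For classes (a), (b) and (c), apply Proposition~\ref{prp:embed} to $(C_t,\pi)$, and let $n$ be the number of vertices.
In all four cases, $\OPT$ equals $\opt(C_t)$ or $\opt(C_t,\pi)$, and
\[
m^t\le n\le10(1+tm^\kappa)\,m^t\le20t\,m^{t+\kappa}.
\]
We have $20s\le10\nu\le m$ and $2\kappa+1\le m^\kappa$, so $20t\le m^{\kappa+1}$.
Therefore $n\le m^{t+2\kappa+1}=m^{t(1+1/s)}$.
The bounds on $m$ now give
\begin{equation}\label{eq:size}
\nu^{ts^2}\le n\le\nu^{t(s+1)(s+2)}.
\end{equation}
If $\varphi$ is satisfiable, then
\begin{equation}\label{eq:yes}
\OPT\le\nu^{t(s+3)}\le n^{(s+3)/s^2}\le n^{2/s}.
\end{equation}
If $\varphi$ is unsatisfiable, then
\begin{equation}\label{eq:no}
\OPT\ge\nu^{ts^2}\ge n^{s^2/((s+1)(s+2))}\ge n^{1-3/s},
\end{equation}
where the last step uses $(1-3/s)(s+1)(s+2)=s^2-7-6/s<s^2$.
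Apart from reading $\varphi$, the reduction takes time $\nu^{O(s^3)}$.
Choosing the constant $s=\lceil3/\eps\rceil$ proves the stated gap.

For the last assertion of the theorem, use the gap with $\eps/3$ in place of $\eps$.
The ratio between its two thresholds is $n^{1-2\eps/3}>n^{1-\eps}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:qp}]
Choose an integer $k\ge1$ with $(2k+1)/(3k+1)<\gamma$.
Run the reduction above with $s=\lceil\log\nu\rceil^k$, which satisfies $6\le s\le\nu/2$ for large $\nu$.
By \eqref{eq:size}, $\log n=\Theta((\log\nu)^{3k+1})$, and the reduction takes quasi-polynomial time.
By \eqref{eq:yes} and \eqref{eq:no}, the ratio between the thresholds is $n/n^{5/s}$.
Moreover,
\[
\log n^{5/s}=O\big((\log\nu)^{2k+1}\big)=o\big((\log n)^\gamma\big).
\]
So this ratio exceeds $n/2^{(\log n)^\gamma}$ for large $\nu$.
An approximation algorithm as in the statement would therefore decide 3-SAT in quasi-polynomial time.
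\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prob}]
We use instances of class (a).
By padding the formula, we may assume that $n$ is larger than any given constant.
We may also assume that $\eps$ is rational.

\emph{Part (i).}
Set $p_e=1-1/(6n)$ for every edge.
The subgraph obtained by deleting an optimal set lacks $\OPT$ edges and retains at most $3n$.
By Bernoulli's inequality,
\[
P_1\ge(6n)^{-\OPT}\Big(1-\frac1{6n}\Big)^{3n}\ge\frac12\,(6n)^{-\OPT}.
\]
On the other hand, $Q[y]$ can be identifiable in $\hat\G$ only if at least $\OPT$ edges are absent.
A union bound gives
\[
P_4\le\binom{3n}{\OPT}(6n)^{-\OPT}\le2^{-\OPT}.
\]
Apply Theorem~\ref{thm:main} with $\eps/2$.
If $\OPT\le n^{\eps/2}$, then $P_1\ge2^{-n^\eps}$ for large $n$.
If $\OPT\ge n^{1-\eps/2}$, then $P_4\le2^{-n^{1-\eps}}$.
The claim follows from \eqref{eq:chain}.

\emph{Part (ii).}
Apply Theorem~\ref{thm:main} with $\eps/3$, and give every edge the probability $p=1/(100\lceil n^{\eps/3}\rceil)$.
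Since $\Pr[\hat\G\subseteq\G-F]=(1-p)^{|F|}$, we have $P_2=(1-p)^{\OPT}$.
If $\OPT\le n^{\eps/3}$, then $P_2\ge1-p\cdot\OPT\ge0.99$.
If $\OPT\ge n^{1-\eps/3}$, then $P_2\le\exp(-n^{1-2\eps/3}/200)\le2^{-n^{1-\eps}}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wp}]
A set of at most $k$ edges can be guessed with $O(k\log n)$ bits and checked in polynomial time by Fact~\ref{fact:hedge}.
So the problem is in W[P].
Deciding whether a monotone circuit satisfies $\opt(C)\le k$ is W[P]-complete with parameter $k$ \cite{fg}.
Given such a circuit with $m$ inputs, price each input at $1$ and each gate at $m$.
Since $\opt(C)\le m$, we have $\opt(C,\pi)=\opt(C)$.
Proposition~\ref{prp:embed} then gives, in polynomial time, a unit-weight edge ID instance with optimum $\opt(C)$.
\end{proof}

\subsection{Analysis of the approximation algorithm}\label{apx:approx}
\begin{proof}[Proof of Proposition~\ref{prp:approx}]
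Let $K$ be a skeleton chosen by the algorithm.
It comes from a hedge $H$ for a district $D$ of $(\G-F)[Y]$, where $F$ is the current set.
Consider the graph $(V,K)$.
In it, $D$ is connected by bidirected edges, and no bidirected edge joins $D$ to $Y\setminus D$.
So $D$ is still a district of the subgraph induced by $Y$.
By the choice of $K$, the set $H$ is still a hedge for $D$.
Thus $Q[Y]$ is not identifiable in $(V,K)$.
By Fact~\ref{fact:mono}, it is not identifiable in any subgraph of $\G$ that retains $K$.
Hence every feasible set meets $K$.

If $\delta=\infty$ in some round, then all edges of $K$ have infinite weight, and $\OPT=\infty$.
In any other round, $K$ is disjoint from the current $F$, and at least one edge of $K$ is added to $F$.
So there are at most $|E|$ rounds, each of which takes polynomial time by Fact~\ref{fact:hedge}.
If $\OPT<\infty$, the algorithm therefore ends with a feasible set $F$.

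Let $K_i$ and $\delta_i$ be the skeleton and the decrement in round $i$.
Every edge satisfies $\sum_{i:\,e\in K_i}\delta_i\le w_e$, with equality if $e\in F$.
An optimal set $F^*$ meets every $K_i$, so
\[
\sum_i\delta_i\le\sum_i\delta_i\,|K_i\cap F^*|\le w(F^*)=\OPT.
\]
It follows that
\[
w(F)=\sum_i\delta_i\,|K_i\cap F|\le2(n-1)\sum_i\delta_i\le2(n-1)\,\OPT.\qedhere
\]
\end{proof}

\end{document}
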